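\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Asymptotic Optimality of Parametric Cost Function Approximations for Randomly Coupled Multistage Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Large operations are usually planned by re-solving a deterministic linear program whenever the forecast changes. Ghadimi, Perkins and Powell proposed tuning the constraints of this program as a replacement for scenario trees and value functions in high dimensions. Their work leaves open how far the tuned policy is from optimal, and whether good parameters can be found despite nonconvexity. We answer both questions for problems whose constraint matrix is large and random, either dense or sparse. A deterministic lookahead with tuned right-hand sides is then asymptotically optimal among all nonanticipative policies, although the forecast errors do not shrink and the number of coupling constraints grows with the number of variables. The parameters solve a convex problem, and a stochastic gradient method finds them from a number of sample paths that is polynomial in the horizon and independent of the dimension. We extend the optimality result to a network of storage devices with rolling forecasts.

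\section{Introduction}

Grid operators, airlines and retailers commonly plan against a point forecast and protect the plan with reserves. \citet{GPP} formalized this practice as a \emph{parametric cost function approximation} (CFA), in which the constraints of a deterministic lookahead carry parameters that are tuned in a simulator. They argued that the approach suits high-dimensional problems, and showed numerically that tuning improves on the unmodified lookahead. Their guarantee for the nonconvex tuning problem concerns stationary points, and they do not compare the policy with an optimal one. \citet{PG} later observed that provable bounds on the quality of a CFA are rare.

The general-purpose alternatives have guarantees, at a high price. Sampled scenario trees grow exponentially with the horizon \citep{SN}, and the complexity bound of \citet{Lan} for stochastic dual dynamic programming is exponential in the dimension of the state, which here contains the entire forecast. The recent dimension-free bound of \citet{BGLM} is for deterministic problems, and its exponent grows exponentially with the horizon. For packing problems, \citet{CCG} remove the dependence on the horizon, with work exponential in a power of the inverse accuracy.

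Deterministic models are known to be nearly optimal when the uncertainty is small \citep{YR,MBLD}, or when it averages out because many subsystems share a few constraints \citep{WW}. They can also be made exactly optimal by building the optimal value function into their costs \citep{GZ} or, with two stages, by choosing a suitable single scenario \citep{HVLL}. These results do not say whether a small table of parameters suffices in a multistage problem with many constraints, each subject to a substantial forecast error. We study this regime, in which the untuned lookahead can lose a constant amount per variable.

We assume that the constraint matrix is drawn at random, once, and shown to the planner. Variables and constraints fall into classes whose members are statistically alike, although the realized instance need have no symmetry. The key fact is that the ability of a plan to absorb the next forecast revision then depends, up to a small error, only on the histogram of its entries in each class. Along a suitable near-optimal policy these histograms are almost deterministic. A lookahead can therefore follow them using constraints that are fixed in advance.

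We make three contributions. First, we construct a lookahead, with parameters only on the right-hand side, whose expected cost is at most
\[
\text{(optimal expected cost)}+3\varepsilon N ,
\]
where $N$ counts the variables and constraints. For normalized data and horizon $T$, this holds with high probability once the average class size and a concentration parameter of the matrix exceed a polynomial in $T/\varepsilon$. For sparse matrices the latter parameter is proportional to the number of nonzeros per row. The number of tuned parameters per class is also polynomial in $T/\varepsilon$.

Second, we show that the multistage problem collapses, to the same accuracy, to a convex sum of $T$ two-stage problems. This gives a globally convergent tuning algorithm that uses polynomially many sample paths in $T/\varepsilon$.

Third, for a fixed horizon we extend the optimality result to systems of units with their own dynamics, such as a fleet of batteries. To our knowledge these are the first asymptotic optimality guarantees for a tuned deterministic lookahead in this regime. They are average-case results, and the exponents in our polynomials are large.

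The idea behind our main estimate comes from spin glasses. \citet{Subag} and \citet{CPS} showed that the free energy of many nearly orthogonal displacements from a point concentrates uniformly over that point. In our setting, mean-zero responses to a forecast revision play the role of those displacements. The closest work in stochastic programming is that of \citet{BT}, who decouple two-stage problems under an assumption of approximate rotational invariance. \citet{ABRZ} apply the nonrigorous cavity method to stochastic optimization on random graphs. Our conclusion also has an analogue in statistics, where a convex estimator with tuned losses can match Bayesian inference in high dimensions \citep{AG}.

Section~2 presents the model and Section~3 the policy. Section~4 proves near-optimality and analyzes the tuning algorithm. Section~5 treats energy storage, and Section~6 concludes.

\section{Canonical Model and Random Coupling}

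Decisions $x=(x_0,\ldots,x_T)\in\X\subset\R^{N_x}$ are made at times $0,\ldots,T$, where $T\ge1$. A vector of rolling forecasts evolves by $f_t=f_{t-1}+\xi_t$, as in the martingale model of \citet{HJ}, and $f_T$ lists the realized values. A matrix $A=[A^x\ A^f]$ maps decisions and forecasts to $N_y$ \emph{rows}, such as resource balances or line flows. We put $N=N_x+N_y$ and
\[
Z(x,f)=(x,\ A^xx+A^ff)\in\R^N .
\]
The two parts of a vector $z\in\R^N$ are denoted by $z^x$ and $z^y$. The base model is
\begin{equation}\label{base}
F^*=\inf_\pi\ \E\, C\big(Z(x^\pi,f_T)\big),
\end{equation}
where $x^\pi\in\X$ almost surely and $x^\pi_t$ may be any function of $A$ and $\xi_1,\ldots,\xi_t$. Expectations are always taken with $A$ fixed. A linear program with penalized row violations corresponds to $C(x,y)=c^\top x+\sum_i p_i(y_i)_+$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants are Euclidean unless stated otherwise.

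\begin{assumption}\label{A1}
The set $\X\subset[-1,1]^{N_x}$ is nonempty, compact and convex. The cost $C$ is convex, $|C(z)-C(z')|\le\|z-z'\|_1$, and $\|f_0\|\le\sqrt N$. The revisions $\xi_t$ are independent and centered, and $\Var h(\xi_t)\le1$ for every $1$-Lipschitz function $h$.
\end{assumption}

By the Poincar\'e inequality, the last condition holds for Gaussian revisions with any covariance matrix of norm at most one. It allows errors of order one in every coordinate. It excludes a common shock that moves all coordinates by order one.

Let $\G$ be a group of coordinate permutations $g=(g_x,g_y)$ of $\R^N$ that preserve $\X$, $C$ and the stage of every decision.

\begin{assumption}\label{A2}
The matrix $A$ is random and independent of the revisions, and the following hold.
\begin{itemize}
\item[a)] For each $g\in\G$ there is an orthogonal matrix $g_f$ such that $g_f\xi_t$ has the law of $\xi_t$ for all $t$, and $A^g:=[g_yA^xg_x^{-1}\ \ g_yA^fg_f^{-1}]$ has the law of $A$.
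\item[b)] There is $\Delta>0$ such that, for every convex $h$ that is $1$-Lipschitz for $\|\cdot\|_F$,
\[
\Prob\big(|h(A)-\operatorname{med}h(A)|>s\big)\le4e^{-\Delta s^2},\qquad s>0 .
\]
\end{itemize}
\end{assumption}

Both assumptions are in force throughout. Our main case is the \emph{class model}. Here the $N$ coordinates are split into $K$ classes, each consisting of rows or of decisions of a single stage, and $\G$ contains all permutations within classes. Condition a) holds with $g_f=I$ if the entries of $A$ are independent and the law of an entry depends only on its row class and on its decision class or forecast column. It also holds for such an $A^x$ and $A^f=I$ if the revisions are exchangeable within row classes.

Condition b) holds with $\Delta=1/(2v)$ for independent Gaussian entries of variance at most $v$. By Talagrand's inequality it holds with $\Delta=1/(4a^2)$ for independent entries confined to intervals of length $a$ \citep[Corollary~4.10]{Ledoux}. For example, let each block row and block column contain a bounded number of nonzero $n\times n$ blocks, whose entries equal $\pm k^{-1/2}$ with probability $k/(2n)$ each and vanish otherwise. Then $\Delta=k/16$, and $\|A\|$ is bounded with high probability once $k\ge\log N$ \citep{BvH}.

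We fix a number $\Lambda\ge1$, intended as a bound on $\|A\|$, and put $B=(3+\sqrt T)\Lambda$. If $\|A\|\le\Lambda$, then
\begin{equation}\label{norms}
\|A\|_F\le\Lambda\sqrt N,\qquad \|Z(x,f)\|_1\le\sqrt N\,\|Z(x,f)\|\le\tfrac32\Lambda\sqrt N\,\|(x,f)\| .
\end{equation}

The untuned lookahead minimizes $C(Z(x,f_t))$ at time $t$ with past decisions fixed. It can lose a constant multiple of $N$. To see this, take $T=1$, a single decision $x=x_0\in[-1,1]^n$, $f_0=0$ and $y=Sx+\xi_1$, where $\xi_1$ is standard Gaussian and $S$ is $n\times n$ with independent $\mathcal N(0,1/n)$ entries. Let $C=0.1\|x\|_1+\sum_i(y_i)_+$. The untuned lookahead chooses $x=0$. For a standard normal $\zeta$ we have $\E(s+\zeta)_+\le\E\zeta_++s/2+s^2/5$. With probability tending to one, $\|S^\top\mathbf 1\|_1\ge0.79n$ and $\|S\|\le2.1$. The decision $x=-0.2\operatorname{sign}(S^\top\mathbf 1)$ then saves at least $(0.079-0.02-0.036)n>N/100$.

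\section{The Parametric Cost Function Approximation}

\subsection{Basic idea}

A buffer stock places one bound on every member of a class. We instead bound the distribution of the planned values within the class, and let the optimizer decide which members carry the slack. For $q\in\R^N$ define the \emph{envelope} of $q$ and the distance to it by
\[
P(q)=\operatorname{conv}\{gq:g\in\G\},\qquad d(z,q)=\min_{p\in P(q)}\|z-p\|_1 .
\]
The function $d$ is convex and $\G$-invariant in $z$, and is $1$-Lipschitz for $\|\cdot\|_1$ in each argument. Since $C$ is convex and invariant, $C\le C(q)$ on $P(q)$. Hence
\begin{equation}\label{cost}
C(z)\le C(q)+d(z,q).
\end{equation}

\subsection{Structure of the constraints}

Consider the class model. Then $P(q)$ is a product over classes, so we may write $P(q)=P^x(q)\times P^y(q)$ and $d=d^x+d^y$. Fix an integer $\ell$, and split each class of size $n$ into at most $\ell$ consecutive blocks of size at most $\lceil n/\ell\rceil$. A \emph{profile} is a vector $q$ that is nonincreasing in each class and constant on each block. It is determined by at most $K\ell$ numbers.

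\begin{lemma}\label{LP}
Let a profile $q$ take the values $a_1\ge\cdots\ge a_m$ on the blocks of a class, whose sizes are $n_1,\ldots,n_m$. The factor of $P(q)$ for this class is the set of $v$ with
\begin{equation}\label{major}
\sum_iv_i=\sum_jn_ja_j,\qquad \sum_i(v_i-a_j)_+\le\sum_{j'<j}n_{j'}(a_{j'}-a_j),\quad j=1,\ldots,m .
\end{equation}
In particular, $d(z,q)$ is jointly convex in $z$ and the profile $q$.
\end{lemma}
\begin{proof}
By the theorems of Rado and of Hardy, Littlewood and P\'olya \citep{MOA}, $v$ is a convex combination of permutations of $q$ if and only if the two have equal sums and $\sum_i(v_i-a)_+\le\sum_i(q_i-a)_+$ for all real $a$. Condition \eqref{major} imposes this at $a=a_1,\ldots,a_m$. Between consecutive values the left side is convex and the right side is affine, so the inequality persists. The constraints for $j=1$ and $j=m$, with the equality of sums, force $a_m\le v_i\le a_1$. This settles the remaining $a$. Finally, \eqref{major} is jointly convex in $v$ and $(a_j)$.
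\end{proof}

With one auxiliary variable for each positive part, \eqref{major} becomes a linear system with a fixed matrix and a right-hand side that is linear in the parameters. This is the form of parameterization proposed by \citet{GPP}.

\subsection{The lookahead policy}

Let $\Theta$ be the set of sequences of profiles $\theta=(q_0,\ldots,q_T)$ such that
\[
q_t^x\in\X,\qquad \|q_t\|\le B\sqrt N,\qquad q_t=q_{t-1}\text{ on the decisions of stages }0,\ldots,t-1 .
\]
This set is convex and compact. Given a weight $M\ge1$, the policy computes at time $t$ a plan
\begin{equation}\label{policy}
x^t\in\argmin_{x}\Big\{C\big(Z(x,f_t)\big)+M\,d\big(Z(x,f_t),q_t\big):\ x\in P^x(q_t),\ x_s=x^{t-1}_s\text{ for }s<t\Big\}
\end{equation}
and implements its stage-$t$ component. Ties may be broken by any measurable rule. We denote the expected cost of this policy by $F(\theta)$.

Problem \eqref{policy} is always feasible, because the envelopes of past decisions do not change. Since $P^x(q_t)\subset\X$, the policy satisfies the hard constraints on every sample path. If the untuned lookahead is a linear program, then so is \eqref{policy}, with $O(\ell N)$ additional variables and constraints.

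\section{Optimizing the parameters of the CFA model}

We do not minimize $F$ directly. We minimize a convex function that approximately bounds $F$ from above and whose minimum is close to $F^*$. Statements in this section that do not mention the class model hold for any $\G$.

\subsection{A static model}

For $t\ge1$, let $\U_t$ be the set of $u\in[-2,2]^{N_x}$ that vanish on the stages before $t$. Define
\begin{equation}\label{D}
D_t(z,q)=\min_{u(\cdot)}\Big\{\E\,d\big(z+Z(u(\xi_t),\xi_t),q\big):\ u(\xi_t)\in\U_t,\ \E u(\xi_t)=0\Big\}.
\end{equation}
The minimum is attained by weak compactness in $L^2$. It measures how well a plan $z$ can be brought into the envelope of $q$ after one revision, using a correction with mean zero. Put $D_0(q)=\min_{x\in\X}d(Z(x,f_0),q)$. Our tuning problem is
\begin{equation}\label{static}
\min_{\theta\in\Theta}\ \Big\{F^S(\theta):=C(q_T)+MD_0(q_0)+M\sum_{t=1}^TD_t(q_{t-1},q_t)\Big\}.
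\end{equation}
Each term involves at most one revision, so there are no nested expectations.

\begin{lemma}\label{dual}
\begin{itemize}
\item[a)] $D_t$ is convex in $z$ and $1$-Lipschitz for $\|\cdot\|_1$ in each argument. In the class model, $F^S$ is convex.
\item[b)] If $\|A\|\le\Lambda$, then
\[
D_t(z,q)=\max_{\|\nu\|\le3\Lambda\sqrt N}\ \E\min_{u\in\U_t}\big[d\big(z+Z(u,\xi_t),q\big)+\langle\nu,u\rangle\big].
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part a) follows from the properties of $d$ and Lemma~\ref{LP}, since partial minimization preserves convexity. For b), let $V(m)$ be the value of \eqref{D} under the constraint $\E u=m$. It is finite and convex on $\U_t$, and $0$ is a relative interior point of $\U_t$. So $V$ has a subgradient $-\nu$ at $0$ in the span of $\U_t$, and $\nu$ is a Lagrange multiplier. If $u$ has mean zero, then $u'_j=(1-|m_j|/2)u_j+m_j$ defines a correction in $\U_t$ with mean $m$ and $\|u'-u\|\le2\|m\|$. By \eqref{norms}, $V(m)\le V(0)+3\Lambda\sqrt N\|m\|$, which gives the bound on $\|\nu\|$.
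\end{proof}

\subsection{Approximate symmetry of a typical instance}

Let $\varphi$ be convex on $\R^N$ and $1$-Lipschitz for $\|\cdot\|_1$. Its Moreau envelope $\varphi_\mu(z)=\min_v[\varphi(v)+\|z-v\|^2/(2\mu)]$ is convex, has a $1/\mu$-Lipschitz gradient, and satisfies
\begin{equation}\label{moreau}
\varphi-\mu N/2\le\varphi_\mu\le\varphi,\qquad\|\nabla\varphi_\mu\|\le\sqrt N .
\end{equation}
We use the following standard sensitivity bound twice.

\begin{lemma}\label{sens}
Let $\Phi$ be a convex function on a Hilbert space with a $1/\mu$-Lipschitz gradient, and let $J$ be a bounded linear map into that space. Let $u(b)$ minimize $\Phi(Ju+b)+\frac\mu2\|u\|^2+\langle\nu,u\rangle$ over a fixed nonempty closed convex subset of a Hilbert space. Then $\|u(b)-u(b')\|\le\|b-b'\|/(2\mu)$.
\end{lemma}
\begin{proof}
Let $u,u'$ be the two minimizers and $\lambda,\lambda'$ the corresponding gradients of $\Phi$. Adding the optimality conditions gives $\mu\|u-u'\|^2\le-\langle\lambda-\lambda',J(u-u')\rangle$. Cocoercivity of $\nabla\Phi$ gives $\mu\|\lambda-\lambda'\|^2\le\langle\lambda-\lambda',J(u-u')+b-b'\rangle$. Therefore
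\[
\mu\|u-u'\|^2\le\|\lambda-\lambda'\|\,\|b-b'\|-\mu\|\lambda-\lambda'\|^2\le\|b-b'\|^2/(4\mu).\qedhere
\]
\end{proof}

Call $A$ \emph{$\delta$-regular} if $\|A\|\le\Lambda$ and
\begin{equation}\label{regular}
D_t(p,q)\le D_t(z,q)+\delta N\quad\text{whenever } 1\le t\le T,\ \ \|z\|_1,\|q\|_1\le2BN,\ \ p\in P(z).
\end{equation}
Uniformity is essential here, because plans are chosen with knowledge of $A$.

\begin{proposition}\label{sym}
There is a universal constant $c_0$ such that, if $0<\delta\le1$ and $\Delta\ge c_0\Lambda^6\delta^{-8}\log(B/\delta)$, then $A$ is $\delta$-regular with probability at least $1-e^{-N}-\Prob(\|A\|>\Lambda)$.
\end{proposition}
\begin{proof}
Put $\mu=\delta/9$. Fix $t$, $z$ and $q$, let $\varphi=d(\cdot,q)$, and define for every matrix $A$
\begin{equation}\label{Dmu}
D^\mu(z;A)=\min_{u(\cdot)}\ \E\Big[\varphi_\mu\big(z+Z(u(\xi_t),\xi_t)\big)+\tfrac\mu2\|u(\xi_t)\|^2\Big],
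\end{equation}
over the same corrections as in \eqref{D}. By \eqref{moreau},
\begin{equation}\label{close}
D_t(z,q)-\mu N/2\le D^\mu(z;A)\le D_t(z,q)+2\mu N .
\end{equation}

\emph{Step 1: dependence on the matrix.} Suppose $\|A\|\le\Lambda$. As in Lemma~\ref{dual}, the mean constraint in \eqref{Dmu} has a multiplier $\nu$. The optimal $u(\xi)$ is therefore the minimizer over $\U_t$ of $\varphi_\mu(z+Z(u,\xi))+\frac\mu2\|u\|^2+\langle\nu,u\rangle$. By Lemma~\ref{sens} it is $\Lambda/(2\mu)$-Lipschitz in $\xi$. Hence $w=(u(\xi_t),\xi_t)$ is a $\Lambda/\mu$-Lipschitz function of $\xi_t$ \emph{with mean zero}. For any matrix $H$ with rows $H_i$, Assumption~\ref{A1} gives
\begin{equation}\label{deloc}
\E\|Hw\|^2=\sum_i\Var\langle H_i,w\rangle\le(\Lambda/\mu)^2\|H\|_F^2 .
\end{equation}
This bound has no factor $N$, although $\|w\|^2$ can be of order $N$.

Let $\lambda=\nabla\varphi_\mu(z+Z(w))$, $Q=\E[\lambda^yw^\top]$ and $\beta=\Lambda^2/(2\mu^3)$. The same correction is feasible for the matrix $A+H$. Smoothness of $\varphi_\mu$ and \eqref{deloc} thus give
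\[
D^\mu(z;A+H)\le D^\mu(z;A)+\langle Q,H\rangle+\beta\|H\|_F^2\qquad\text{for all }H .
\]
Also $|\langle Q,H\rangle|\le\sqrt N\,\E\|Hw\|$, so $\|Q\|_F\le\Lambda\sqrt N/\mu$.

\emph{Step 2: convexification.} Put $\Psi_z(A)=\beta\|A\|_F^2-D^\mu(z;A)$. By Step~1, at each $A$ with $\|A\|\le\Lambda$ this function is touched by a global affine minorant with slope $2\beta A-Q$. By \eqref{norms} the slope has Frobenius norm at most $L=2\Lambda^3\sqrt N/\mu^3$. Let $\widetilde\Psi_z$ be the supremum of all $L$-Lipschitz affine minorants of $\Psi_z$. It is convex and $L$-Lipschitz, and it equals $\Psi_z$ where $\|A\|\le\Lambda$. Assumption~\ref{A2}b) gives
\begin{equation}\label{tail}
\Prob\big(|\widetilde\Psi_z(A)-\operatorname{med}\widetilde\Psi_z(A)|>\mu N\big)\le4\exp\big(-\Delta\mu^8N/(4\Lambda^6)\big).
\end{equation}

\emph{Step 3: symmetry of the medians.} Let $g\in\G$. The function $\varphi_\mu$ is invariant, so replacing $u(\xi)$ by $g_xu(g_f^{-1}\xi)$ shows that $D^\mu(gz;A^g)=D^\mu(z;A)$ for every $A$. The map $A\mapsto A^g$ is a linear isometry for $\|\cdot\|_F$, and hence $\widetilde\Psi_{gz}(A^g)=\widetilde\Psi_z(A)$. By Assumption~\ref{A2}a), $\widetilde\Psi_{gz}(A)$ and $\widetilde\Psi_z(A)$ have the same law, and so the same median.

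\emph{Step 4: a union bound.} Let $\mathcal Z$ be the set of points of $\mu\mathbb Z^N$ with $\ell_1$-norm at most $2BN$. It is $\G$-invariant, and
\[
|\mathcal Z|\le2^N\binom{N+\lfloor2BN/\mu\rfloor}{N}\le(12B/\mu)^N .
\]
Sum \eqref{tail} over $t$ and over $z,q\in\mathcal Z$. Since $T\le B^2$, the sum is at most $e^{-N}$ if $c_0$ is large enough. Suppose that none of these events occurs and that $\|A\|\le\Lambda$. The terms $\beta\|A\|_F^2$ cancel, so $|D^\mu(gz;A)-D^\mu(z;A)|\le2\mu N$. By \eqref{close},
\[
D_t(gz,q)\le D_t(z,q)+5\mu N\qquad\text{for all }z,q\in\mathcal Z,\ g\in\G .
\]
Rounding general $z$ and $q$ toward zero into $\mathcal Z$ moves each by at most $\mu N$ in $\ell_1$. By Lemma~\ref{dual}a) this adds at most $4\mu N$. We have proved \eqref{regular} for $p=gz$, and convexity of $D_t(\cdot,q)$ extends it to $P(z)$.
\end{proof}

\subsection{The profile of a near-optimal policy}

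The next lemma provides a reference policy whose conditionally expected outcomes concentrate. This policy is used only in the analysis.

\begin{lemma}\label{ref}
Let $\|A\|\le\Lambda$ and $0<\mu\le1/2$. There is a policy $x^*$ with expected cost at most $F^*+\mu N$ such that $z_t^*=\E[Z(x^*,f_T)\mid\xi_1,\ldots,\xi_t]$ satisfies
\[
\E\|z_t^*\|^2\le B^2N,\qquad \Var h(z_t^*)\le\rho^2:=4T\Lambda^4/\mu^2
\]
for every $t$ and every $1$-Lipschitz function $h$.
\end{lemma}
\begin{proof}
Let $x^*$ minimize $\E[C_\mu(Z(x,f_T))+\frac\mu2\|x\|^2]$ over all policies. The cost bound follows from \eqref{moreau}. As in \eqref{deloc}, $\E\|A^f\xi_s\|^2\le\|A\|_F^2\le\Lambda^2N$. The $L^2$-norm of $Z(x^*,f_T)$ is therefore at most $(1+2\Lambda+\Lambda\sqrt T)\sqrt N\le B\sqrt N$, and conditioning does not increase it.

Fix $1\le s\le t$ and condition on $\xi_1,\ldots,\xi_{s-1}$, which fixes the decisions before $s$. By the principle of optimality, for almost every $\xi_s$ the remaining decisions solve the conditional problem. That problem is posed in $L^2(\xi_{s+1},\ldots,\xi_T)$, over a closed convex set of nonanticipative decisions that does not depend on $\xi_s$. By Lemma~\ref{sens} its solution is a $\Lambda/(2\mu)$-Lipschitz function of $\xi_s$. So $Z(x^*,f_T)$ is a $2\Lambda^2/\mu$-Lipschitz function of $\xi_s$ with values in $L^2$. Conditional expectation is a contraction, so the same constant applies to $z_t^*$, and then to the real function $\E[h(z_t^*)\mid\xi_1,\ldots,\xi_s]$. By Assumption~\ref{A1}, the $s$-th martingale difference of $h(z_t^*)$ has variance at most $4\Lambda^4/\mu^2$. Summing over $s$ completes the proof.
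\end{proof}

\begin{lemma}\label{links}
Let $A$ be $\delta$-regular, and let $z_t^*$ be as in Lemma~\ref{ref}. Suppose that deterministic vectors $q_0,\ldots,q_T$ satisfy
\begin{equation}\label{track}
\E\min_{g\in\G}\|z_t^*-gq_t\|_1\le\delta N,\qquad t=0,\ldots,T,
\end{equation}
where $\delta\le1$. Then $\|q_t\|_1\le2BN$ and
\[
D_0(q_0)\le\delta N,\qquad D_t(q_{t-1},q_t)\le3\delta N,\qquad C(q_T)\le F^*+(\mu+\delta)N .
\]
\end{lemma}
\begin{proof}
The bounds on $\|q_t\|_1$ and $C(q_T)$ follow from Lemma~\ref{ref}, since $\|\cdot\|_1$ and $C$ are invariant and $1$-Lipschitz for $\|\cdot\|_1$. The bound on $D_0$ holds because $z_0^*=Z(\E x^*,f_0)$.

Given the history before $t$, we have $z_t^*-z_{t-1}^*=Z(u(\xi_t),\xi_t)$, where $u$ is the increment of the conditional expectation of $x^*$. This $u$ is feasible in \eqref{D}. Hence
\[
\E D_t(z_{t-1}^*,q_t)\le\E\,d(z_t^*,q_t)\le\delta N .
\]
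For every $g$ we have $q_{t-1}\in P(gq_{t-1})$, so \eqref{regular} and Lemma~\ref{dual}a) give
\[
D_t(q_{t-1},q_t)\le D_t(z_{t-1}^*,q_t)+\|z_{t-1}^*-gq_{t-1}\|_1+\delta N .
\]
Minimize over $g$ and take expectations.
\end{proof}

\subsection{Near-optimality of the CFA model}

For $0<\varepsilon\le1$ we set
\begin{equation}\label{param}
\tau=\frac{(T+1)\Lambda}{\varepsilon},\qquad M=\frac{8(T+1)\Lambda^2}{\varepsilon},\qquad\delta=\frac1{48\tau^2},\qquad\ell=\Big\lceil\frac{16B^2}{\delta^2}\Big\rceil .
\end{equation}
Then $(T+1)M\delta=\varepsilon/6$, $B\le2\tau$ and $\ell=O(\tau^6)$.

\begin{theorem}\label{main}
Consider the class model with the parameters \eqref{param}. There is a universal constant $c$ such that, if
\begin{equation}\label{large}
N/K\ge c\,\tau^{14}\qquad\text{and}\qquad\Delta\ge c\,\tau^{23},
\end{equation}
then with probability at least $1-e^{-N}-\Prob(\|A\|>\Lambda)$ we have $\|A\|\le\Lambda$ and
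\begin{itemize}
\item[a)] $F(\theta)\le F^S(\theta)+\varepsilon N$ for every $\theta\in\Theta$,
\item[b)] $\min_{\theta\in\Theta}F^S(\theta)\le F^*+\varepsilon N$.
\end{itemize}
In particular, the optimal value of \eqref{static} is within $\varepsilon N$ of $F^*$, and each of its minimizers satisfies $F(\theta)\le F^*+2\varepsilon N$.
\end{theorem}
\begin{proof}
For $c$ large enough, \eqref{large} implies the hypothesis of Proposition~\ref{sym}. We may thus assume that $A$ is $\delta$-regular.

a) Let $z^t=Z(x^t,f_t)$ and $e_t=d(z^t,q_t)$. We first compare the plan $x^t$ with any $\tilde x\in[-3,3]^{N_x}$ that agrees with the decisions already made. Put $\tilde z=Z(\tilde x,f_t)$, and let $x'$ be an $\ell_1$-nearest point to $\tilde x$ in $P^x(q_t)$. Past decisions already lie in their envelopes, so $x'$ is feasible in \eqref{policy}. Since $\|x'-\tilde x\|_\infty\le4$,
\[
\|A^x(x'-\tilde x)\|_1\le2\Lambda\sqrt{N\,d^x(\tilde z,q_t)}\le M\,d^x(\tilde z,q_t)+\Lambda^2N/M .
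\]
By \eqref{norms}, $C(Z(x,f_t))$ varies by at most $3\Lambda N$ over $x\in\X$. Optimality of $x^t$ therefore gives
\begin{equation}\label{compare}
e_t\le d\big(Z(x',f_t),q_t\big)+\frac{3\Lambda N}M\le d^y(\tilde z,q_t)+M\,d^x(\tilde z,q_t)+\frac{4\Lambda^2N}M .
\end{equation}
For $t=0$, taking a minimizer in the definition of $D_0$ yields $e_0\le MD_0(q_0)+4\Lambda^2N/M$.

For $t\ge1$, condition on the history before $t$. Let $p$ be an $\ell_1$-nearest point to $z^{t-1}$ in $P(q_{t-1})$. It differs from $z^{t-1}$ only in the rows. Let $u$ attain $D_t(p,q_t)$, and take $\tilde x=x^{t-1}+u(\xi_t)$. Then $\tilde z$ differs from $p+Z(u(\xi_t),\xi_t)$ only in the rows, and by $e_{t-1}$ in $\ell_1$. So \eqref{compare} gives
\[
e_t\le e_{t-1}+M\,d\big(p+Z(u(\xi_t),\xi_t),q_t\big)+4\Lambda^2N/M .
\]
The earlier error enters with coefficient one, so errors add over time. Taking expectations and using \eqref{regular}, we obtain
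\[
\E e_t\le\E e_{t-1}+MD_t(q_{t-1},q_t)+M\delta N+4\Lambda^2N/M .
\]
The realized outcome is $z^T$. By \eqref{cost},
\[
F(\theta)\le C(q_T)+\E e_T\le F^S(\theta)+(T+1)\big(M\delta+4\Lambda^2/M\big)N\le F^S(\theta)+\varepsilon N .
\]

b) Apply Lemma~\ref{ref} with $\mu=\varepsilon/2$, so that $\rho^2\le16\tau^4$. Let $z^\downarrow$ denote $z$ sorted in nonincreasing order within each class. Let $\Pi$ be the operator that averages over blocks, which is an orthogonal projection of rank at most $K\ell$. Define
\[
q_t=\E\,\Pi(z_t^*)^\downarrow .
\]
Each $q_t$ is a profile of norm at most $B\sqrt N$. Sorting applies an element of $\G$, and $\Pi$ is an average of elements of $\G$, so $q_t^x\in\X$. The vectors $z_t^*$ and $z_{t-1}^*$ agree on the decisions before $t$, and hence so do $q_t$ and $q_{t-1}$. Thus $\theta=(q_0,\ldots,q_T)\in\Theta$.

We now verify \eqref{track}. Sorting is $1$-Lipschitz. Applying Lemma~\ref{ref} to each vector of an orthonormal basis of the range of $\Pi$ gives
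\begin{equation}\label{fluct}
\E\|\Pi(z_t^*)^\downarrow-q_t\|_1\le\rho\sqrt{K\ell N}\le\delta N/2,
\end{equation}
where the last step uses \eqref{large} and $4\rho^2\ell/\delta^2=O(\tau^{14})$.

Next let $v$ be a sorted vector on a class of size $n$, and let $v'$ be its truncation to $[-a,a]$. Then $\|v-v'\|_1\le\|v\|^2/(4a)$. A block of size $s$ on which $v'$ has range $r$ contributes at most $(s-1)r\le nr/\ell$ to $\|v'-\Pi v'\|_1$, and the ranges add up to at most $2a$. Since $\Pi$ is an $\ell_1$-contraction, $\|v-\Pi v\|_1\le2an/\ell+\|v\|^2/(2a)$. Summing over classes with $a=B\sqrt\ell/2$ gives
\[
\E\|(z_t^*)^\downarrow-\Pi(z_t^*)^\downarrow\|_1\le2BN/\sqrt\ell\le\delta N/2 .
\]
With \eqref{fluct} this proves \eqref{track}. By Lemma~\ref{links},
\[
F^S(\theta)\le F^*+\mu N+3(T+1)M\delta N=F^*+\varepsilon N .
\]
The final assertions follow from a), b) and $F\ge F^*$.
\end{proof}

As an illustration, take a staircase problem with one class of $n$ decisions and one class of $n$ rows per stage. Let $A^f=I$, let the revisions be exchangeable within classes, and give the nonzero blocks of $A^x$ independent $\mathcal N(0,1/n)$ entries. We may take $\Lambda=7$ and $\Delta=n/2$. The optimality gap per variable is then $O(Tn^{-1/23})$, and it vanishes even if the horizon grows as a small power of $n$.

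\subsection{Stochastic gradient method for optimizing the CFA model}

Let $\|A\|\le\Lambda$, and let $\mathcal V$ be the set of $\nu=(\nu_1,\ldots,\nu_T)$ with $\|\nu_t\|\le3\Lambda\sqrt N$. For a sample path $\xi=(\xi_1,\ldots,\xi_T)$ define
\[
\mathcal L(\theta,\nu,\xi)=C(q_T)+MD_0(q_0)+M\sum_{t=1}^T\min_{u_t\in\U_t}\big[d\big(q_{t-1}+Z(u_t,\xi_t),q_t\big)+\langle\nu_t,u_t\rangle\big].
\]
This function is convex in $\theta$ and concave in $\nu$, and $F^S(\theta)=\max_{\nu\in\mathcal V}\E\mathcal L(\theta,\nu,\xi)$ by Lemma~\ref{dual}. The minimizers give the supergradient $M(u_1,\ldots,u_T)$ in $\nu$. In $\theta$, the function is $2M$-Lipschitz for $\|\cdot\|_1$, so it agrees on $\Theta$ with $\min_{\theta'\in\Theta}[\mathcal L(\theta',\nu,\xi)+2M\|\theta-\theta'\|_1]$. We use a subgradient of this extension, whose entries are at most $2M$ in absolute value. For polyhedral $\X$ and $C$, both vectors come from one deterministic linear program of polynomial size.

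Algorithm~\ref{alg} is the saddle point method of \citet{NJLS} applied to $\mathcal L$. We regard $\theta$ as a vector in $\R^{(T+1)N}$ and use Euclidean projections.

\begin{algorithm}[ht]
\caption{Stochastic primal-dual tuning of the CFA model}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $(\theta^1,\nu^1)\in\Theta\times\mathcal V$, an iteration limit $I$, and the stepsize $\alpha=B/(M\sqrt I)$.
\FOR{$k=1,\ldots,I$}
\STATE Draw a new sample path $\xi^k$. Compute the subgradient $\zeta_\theta^k$ and the supergradient $\zeta_\nu^k$ of $\mathcal L(\cdot,\cdot,\xi^k)$ at $(\theta^k,\nu^k)$.
\STATE Let $(\theta^{k+1},\nu^{k+1})$ be the projection of $(\theta^k-\alpha\zeta_\theta^k,\ \nu^k+\alpha\zeta_\nu^k)$ onto $\Theta\times\mathcal V$.
\ENDFOR
\STATE Output $\bar\theta=I^{-1}\sum_{k=1}^I\theta^k$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{tune}
On the event of Theorem~\ref{main}, for every starting point and every $I\ge(288\tau^3)^2$, the output of Algorithm~\ref{alg} satisfies
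\[
\E F(\bar\theta)\le F^*+3\varepsilon N,
\]
where the expectation is over the sample paths used for tuning.
\end{corollary}
\begin{proof}
Put $w^k=(\theta^k,\nu^k)$ and $\zeta^k=(\zeta_\theta^k,-\zeta_\nu^k)$, and let $\bar\zeta^k$ be the conditional mean of $\zeta^k$ given the earlier paths. We have $\|\zeta^k\|\le G:=3M\sqrt{(T+1)N}$. Since $B\ge4\Lambda$, the diameter of $\Theta\times\mathcal V$ is at most $R:=3B\sqrt{(T+1)N}$. Convexity and concavity give
\[
F^S(\bar\theta)-\min_\Theta F^S\le\max_{w\in\Theta\times\mathcal V}\frac1I\sum_k\langle\bar\zeta^k,w^k-w\rangle .
\]
Telescoping $\|w^k-w\|^2$ shows that $\sum_k\langle\zeta^k,w^k-w\rangle\le R^2/(2\alpha)+\alpha IG^2/2=RG\sqrt I$. The remaining sum is
\[
\sum_k\langle\bar\zeta^k-\zeta^k,w^k-w^1\rangle+\Big\langle\sum_k(\bar\zeta^k-\zeta^k),\,w^1-w\Big\rangle .
\]
The first term has mean zero. The maximum of the second has mean at most $RG\sqrt I$, by orthogonality of martingale differences. Hence
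\[
\E F^S(\bar\theta)-\min_\Theta F^S\le\frac{2RG}{\sqrt I}=\frac{18BM(T+1)N}{\sqrt I}\le\frac{288\tau^3\varepsilon N}{\sqrt I}\le\varepsilon N .
\]
Now apply Theorem~\ref{main}.
\end{proof}

\section{An Energy Storage Application}

A battery links its own decisions across time, so decisions of different periods cannot be permuted separately. In this section we permute whole devices.

\subsection{Problem description}

We consider a network variant of the storage problem of \citet{GPP}, with deterministic prices. There are $n$ sites with identical batteries and equal initial levels. Site $i$ charges $x^c_{ti}\in[0,\bar x]$ and discharges $x^d_{ti}\in[0,\bar x]$, subject to
\[
R_{t+1,i}=R_{ti}+\beta^cx^c_{ti}-x^d_{ti}\in[0,R^{\max}],
\]
where $\beta^c,\beta^d\in(0,1]$ denote the efficiencies. Let $f^i_{t,t'}$ be the forecast at time $t$ of demand minus wind at time $t'$, with $f^i_{t,t'}=f^i_{t',t'}$ for $t\ge t'$. Initial forecasts are bounded and may differ between sites. Revisions are Gaussian, independent and identically distributed across sites, and arbitrarily correlated across lead times.

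The site withdraws $y_{ti}=f^i_{t,t}+x^c_{ti}-\beta^dx^d_{ti}$ from the grid. The flows on $n$ monitored lines are $Sy_t$, where we model the shift factors $S$ as independent $\mathcal N(0,1/n)$ variables, common to all periods. With prices $P_t^+\ge P_t^-\ge0$, a line limit $\bar y$ and a penalty $C^P\ge0$, the cost is
\[
\sum_{t,i}\big[P_t^+(y_{ti})_+-P_t^-(-y_{ti})_+\big]+C^P\sum_{t,j}\big(|(Sy_t)_j|-\bar y\big)_+ .
\]
Assumption~\ref{A1} holds after a choice of units. Let $\G$ permute sites and lines. The matrix $A$ is an affine function of $S$ with Lipschitz constant at most $\sqrt{3(T+1)}$ for $\|\cdot\|_F$, so Assumption~\ref{A2} holds with $\Delta=n/(6(T+1))$. Moreover $\|A\|\le6$ when $\|S\|\le3$, which has probability at least $1-e^{-n/2}$.

This is an instance of the following \emph{unit model}. There are $K$ types, with $n$ units of each. A unit of type $k$ owns $m_k$ rows and a vector of decisions, from any stages, that lies in a polytope $\X_k$. The set $\X$ is the product of these polytopes, and $\G$ permutes units of the same type. We write $z_i$ for the coordinates of unit $i$.

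\subsection{Policy parameterization}

For each type, fix a finite set $\Gamma_k\subset\X_k\times\R^{m_k}$ of template schedules. The parameters form a lookup table of nonnegative integers $\theta_{tk\gamma}$ with $\sum_{\gamma\in\Gamma_k}\theta_{tk\gamma}=n$. Let $q_t$ assign the template $\gamma$ to $\theta_{tk\gamma}$ units of type $k$. By integrality of the transportation polytope, $z\in P(q_t)$ if and only if for each type there are $s_{i\gamma}\ge0$ with
\[
z_i=\sum_\gamma s_{i\gamma}\gamma,\qquad\sum_\gamma s_{i\gamma}=1,\qquad\sum_is_{i\gamma}=\theta_{tk\gamma}.
\]
The parameters again appear only on the right-hand side. The policy is \eqref{policy} with $x\in P^x(q_t)$ replaced by $x\in\X$. It is always feasible, since the previous plan remains available.

\subsection{Performance guarantee}

\begin{theorem}\label{fleet}
In the unit model, fix $T$, $\Lambda$, $\varepsilon\in(0,1]$ and the types. There are finite sets $\Gamma_k$ and numbers $M$, $n_0$ and $\Delta_0$, depending only on these data, with the following property. If $n\ge n_0$ and $\Delta\ge\Delta_0$, then with probability at least $1-e^{-N}-\Prob(\|A\|>\Lambda)$ some table $\theta$ satisfies $F(\theta)\le F^*+\varepsilon N$.
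\end{theorem}
\begin{proof}
Let $\mu=\varepsilon/2$, and let $\delta\in(0,1]$ be chosen below. Take $\Delta_0$ from Proposition~\ref{sym} and assume that $A$ is $\delta$-regular.

We first construct a table satisfying \eqref{track}. Put $\eta=\delta/(4+2B^2)$, and let $\Gamma_k$ be a finite $\eta$-net of $\X_k\times[-1/\eta,1/\eta]^{m_k}$ for $\|\cdot\|_1$. For $v\in\X_k\times\R^{m_k}$, let $\hat v$ be $v$ with its rows truncated to $[-1/\eta,1/\eta]$. Let the weights $p_\gamma(v)$ be proportional to $(2\eta-\|\hat v-\gamma\|_1)_+$ and sum to one. They are Lipschitz, because the normalizing sum is at least $\eta$, and
\[
\sum_\gamma p_\gamma(v)\|v-\gamma\|_1\le2\eta+\eta\|v\|^2 .
\]
The total $\sum_ip_\gamma(z_i)$ over units of type $k$ is $O(\sqrt n)$-Lipschitz, and extends to $\R^N$ with the same constant. By Lemma~\ref{ref}, its value at $z_t^*$ has standard deviation $O(\sqrt n)$. Choose integers $\theta_{tk\gamma}$ that sum to $n$ and lie within one of the expected totals.

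The weights $p_\gamma(z^*_{t,i})$ assign units fractionally to templates. Moving an expected mass $O(\sqrt n)$ between templates makes the totals equal to $\theta_{tk\gamma}$. By integrality of the transportation polytope, some integral assignment with these totals is no more costly. Therefore
\[
\E\min_{g\in\G}\|z_t^*-gq_t\|_1\le\eta(2+B^2)N+O(\sqrt n)\le\delta N
\]
for $n\ge n_0$, and Lemma~\ref{links} applies.

We now bound $e_t=d(z^t,q_t)$, where $z^t=Z(x^t,f_t)$. As in the first inequality of \eqref{compare}, $e_0\le\delta N+3\Lambda N/M$. For $t\ge1$, condition on the history and let $u$ attain $D_t(z^{t-1},q_t)$. Put $\tilde x=x^{t-1}+u(\xi_t)$ and $\tilde e=d(Z(\tilde x,f_t),q_t)$. Lemma~\ref{dual}a), \eqref{regular} and Lemma~\ref{links} give
\[
\E\tilde e=\E D_t(z^{t-1},q_t)\le\E e_{t-1}+4\delta N .
\]
Every point of $P(q_t)$ has its decisions in $\X$, so $\tilde x$ is within $\ell_1$-distance $\tilde e$ of $\X$. By the theorem of \citet{Hoffman}, the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, with a constant independent of the right-hand side. Apply this to each unit, with its past decisions fixed. We obtain $x'\in\X$ with the same past and $\|x'-\tilde x\|_1\le\kappa\tilde e$, where $\kappa$ depends only on the types. Since $\|x'-\tilde x\|_\infty\le4$, comparing $x^t$ with $x'$ gives
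\[
e_t\le(1+\kappa)\tilde e+2\Lambda\sqrt{\kappa N\tilde e}+3\Lambda N/M .
\]
Let $a_t=\E e_t/N$ and $\omega(a)=(1+\kappa)a+2\Lambda\sqrt{\kappa a}$. The function $\omega$ is concave and increasing, so
\[
a_0\le\delta+3\Lambda/M,\qquad a_t\le\omega(a_{t-1}+4\delta)+3\Lambda/M .
\]
This recursion involves neither $n$ nor the templates, and $\omega$ is continuous with $\omega(0)=0$. We can thus fix $\delta$ and $M$ in advance so that $a_T+\delta\le\varepsilon/2$. By \eqref{cost} and Lemma~\ref{links}, $F(\theta)\le C(q_T)+a_TN\le F^*+\varepsilon N$.
\end{proof}

For the storage network, a table whose size does not depend on the number of sites therefore achieves any prescribed optimality gap per site. Unlike Theorem~\ref{main}, this result gives neither convex tuning nor a polynomial dependence on the horizon.

\section{Conclusion}

For large randomly coupled problems, a deterministic lookahead with tuned right-hand sides performs asymptotically as well as an optimal multistage policy. The quantity to tune is the distribution of planned values within each class, and in the class model tuning is a convex problem. This gives a rigorous basis for using parametric CFAs in high dimensions.

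Our analysis treats constraints with uncertain right-hand sides through penalties, and it assumes deterministic prices and no system-wide shocks. A system-wide shock would make the profiles random, which suggests indexing the parameters by a low-dimensional exogenous state. Proving a guarantee for such policies, and finding the true rate of convergence in Theorem~\ref{main}, remain open.

\end{document}
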